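# Minimal Settling Time for First-Order Partial Integro-Differential Equations with Unknown Input and State Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order hyperbolic partial integro-differential equation (PIDE) with input delay $D_1$ and recycle delay $D_2$ can be brought to rest in time $t_F=1+D_1+D_2$ when the plant is known. This paper determines the time required when it is not. All causal control laws are admitted, the input and outlet histories are available, and measurements are noise-free. If the distributed state is measured, a single law that knows neither the delays nor the coefficients settles every plant with nonzero recycle at time $2t_F$. No law is faster on any neighborhood of any plant. If only the outlet is measured and upper bounds on the delays are given, the minimal time is $2t_F+1$, evaluated at those bounds. Finally, let the coefficients be known and of class $C^2$, with a recycle coefficient that vanishes at both ends and has a simple zero at the outlet. An arbitrarily small uncertainty in $D_2$ then raises the minimal time to $t_F+ND_2$, where $N=\lfloor(1+D_1)/D_2\rfloor+1$. For $D_1\ge D_2$, a small uncertainty in $D_1$ adds nothing to this value.

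## 1. Introduction

Transport processes with recycle, such as plug flow reactors, lead to first-order hyperbolic PIDEs with two delays. The feed line delays the input, and the recycle line delays the outlet state [1, 2]. Both delays depend on flow rates and are seldom known exactly.

For known plants, backstepping gives finite-time stabilization [3], and there is a developed theory of minimal control times [4–6]. Zhong and Qi [1] compensated the two delays together and obtained the settling time $t_F=1+D_1+D_2$. They left uncertain delays for future work.

For uncertain plants, the available results mostly concern asymptotic convergence. Unknown functional coefficients are treated in [7, 8]. An unknown input delay with known bounds is treated in [9], for known coefficients and a measured actuator state. In [10], an input delay is identified exactly and exponential regulation follows. Fixed-time stabilization under unknown delays is obtained in [11] for finite-dimensional nilpotent systems. To our knowledge, the minimal settling time of an uncertain hyperbolic plant has not been determined.

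This paper determines it for the plant of [1]. The main difficulty is that time spent on identification is not necessarily lost. A controller can act while it learns, and it can steer plants toward rest before it can tell them apart. A lower bound on identification time therefore does not give a lower bound on settling time. In the other direction, identification must finish in the shortest possible time from an arbitrary initial state, whose free response may mask the probing signal.

The main contributions are as follows. They assume exact measurements, stored input and outlet histories, and a nonzero recycle coefficient.

1. With distributed measurement, one law settles every plant at time $2t_F$, without bounds on the delays or coefficients. Two unknown scalar parameters, however small, already rule out any shorter time.
2. With outlet measurement and upper bounds on the delays, the minimal time is $2t_F+1$, evaluated at the bounds.
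3. For known coefficients satisfying the regularity conditions of Assumption 2, a small uncertainty in $D_2$ costs exactly the least multiple of $D_2$ that exceeds $1+D_1$. The same holds when both delays are uncertain and $D_1\ge D_2$. For other delay pairs, the cost of both uncertainties is determined to within one transport time.

Several tools have precedents. Writing the state in terms of the outlet is the inverse backstepping, or delay-equation, viewpoint of [1, 7, 12]. Nonsmooth inputs are used to identify delays in [13, 14]. Our elimination of the free response parallels the Cayley–Hamilton argument behind the fundamental lemma [15]; see [16] for an infinite-dimensional version of that lemma. Titchmarsh's theorem is applied to minimal control times in [5]. The construction in Section 5.2 is a form of input shaping [17].

Section 2 formulates the problem, and Section 3 gives the design and the main results. Section 4 treats the kernel equations and identification. Section 5 proves the upper and lower bounds. Section 6 gives an example, and Section 7 concludes.

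*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$ unless stated otherwise. Set $\mathcal D=\{0\le x\le y\le1\}$ and $\Delta=\{x,\zeta\ge0,\ x+\zeta\le1\}$. The Dirac mass at $s$ is $\delta_s$, and $\delta=\delta_0$. Powers and inverses of kernels are taken with respect to convolution. The space $L^2_+$ consists of the functions in $L^2_{\rm loc}(\mathbb R)$ that vanish near $-\infty$, and $\iota(\phi)=\inf\operatorname{supp}\phi$.

We use two standard facts. Titchmarsh's theorem [18] states that $\iota(\phi*\psi)=\iota(\phi)+\iota(\psi)$ for $\phi,\psi\in L^2_+$. A compactly supported measure on $[0,\infty)$ with a nonzero atom at $0$ has an inverse supported in $[0,\infty)$, given by a Neumann series. Convolution with such a measure or its inverse preserves $\iota$.

## 2. Problem statement

Consider, for $x\in(0,1)$ and $t>0$,

$$
\begin{aligned}
u_t(x,t)&=-u_x(x,t)+c(x)Y(t-D_2)+(\mathcal Fu)(x,t),\\
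u(0,t)&=U(t-D_1),\qquad Y(t)=u(1,t),
\end{aligned}\tag{1}
$$

where $(\mathcal Fu)(x,t)=\int_x^1f(x,y)u(y,t)\,dy$. A *plant* is a quadruple $P=(c,f,D_1,D_2)$ satisfying the following assumption.

**Assumption 1.** $c\in C([0,1])$, $c\not\equiv0$, $f\in C(\mathcal D)$, and $D_1,D_2>0$.

The next assumption is needed only in Theorem 3(ii)–(iii).

**Assumption 2.** $c\in C^2([0,1])$, $f\in C^2(\mathcal D)$, $c(0)=c(1)=0$, and $c'(1)\ne0$.

Throughout, we write

$$h=1+D_1,\qquad m=1+D_2,\qquad t_F=1+D_1+D_2.$$

The *data* are $\omega=(u_0,U|_{t<0},Y|_{t<0})\in L^2(0,1)\times L^2(-\infty,0)^2$, with the product norm $\|\omega\|$. The state $X(t)$ includes the contents of both delay lines:

$$\|X(t)\|^2=\|u(\cdot,t)\|^2+\|U\|^2_{L^2(t-D_1,t)}+\|Y\|^2_{L^2(t-D_2,t)}.$$

Solutions are understood along characteristics. For $U\in L^2_{\rm loc}$ there is a unique solution $u\in C([0,\infty);L^2(0,1))$ with traces in $L^2_{\rm loc}$. Gronwall's inequality gives

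$$\sup_{0\le t\le T}\|X(t)\|\le C_{P,T}\big(\|X(0)\|+\|U\|_{L^2(0,T)}\big).\tag{2}$$

A *law* is any rule that, for every $t$, determines $U\in L^2(0,t)$ from $\omega$ and from $u$ on $[0,1]\times[0,t]$. An *outlet law* uses only the two histories and $Y|_{(0,t)}$. No linearity, continuity or time invariance is required. The closed loop is solved in steps of length $D_1$.

A law *settles $P$ at time $T$* if $X(t)=0$ for all $t\ge T$ and all data. For a list $S$ of parameters, let $T_S(P)$ be the infimum of the times at which one law settles all plants in some neighborhood of $P$. Only the parameters in $S$ vary in this neighborhood, and $c,f$ carry the supremum norm. Thus $T_S(P)$ is the minimal settling time in the limit of vanishing uncertainty.

A quantity is *known at time $t_0$* if the observations on $[0,t]$ determine it for every $t>t_0$. A law may then use it for $t>t_0$. This is not circular, because the input after $t_0$ does not affect $u$ before $t_0+D_1$.

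**Remark 1.** The controller of [1] also uses $u$ and the two histories. Here the histories are given on a half-line, so that their lengths do not disclose the delays. Finite records are extended by zero.

## 3. Control design

### 3.1. Outlet transformation

Consider first the equation with a general source,

$$u_t=-u_x+\mathcal Fu+\chi(x)z(t),\qquad \chi\in C([0,1]),\quad z\in L^2_{\rm loc}.\tag{3}$$

We express its solution through the outlet:

$$u(x,t)=Y(t+1-x)-\int_0^{1-x}\big[k(x,\zeta)Y(t+1-x-\zeta)+q_\chi(x,\zeta)z(t+1-x-\zeta)\big]d\zeta.\tag{4}$$

If there are several sources, each contributes its own term. The kernels satisfy, on $\Delta$,

$$k+\mathcal Wk=\int_x^{1-\zeta}f(\xi,\xi+\zeta)\,d\xi,\qquad q_\chi+\mathcal Wq_\chi=\chi(1-\zeta),\tag{5}$$

where

$$(\mathcal We)(x,\zeta)=\int_x^{1-\zeta}\!\!\int_0^\zeta f(\xi,\xi+s)\,e(\xi+s,\zeta-s)\,ds\,d\xi .$$

Lemma 1 below justifies (4) and (5). Extend the kernels by zero outside $\Delta$, and write $k(\zeta)=k(0,\zeta)$, $q_\chi(\zeta)=q_\chi(0,\zeta)$ and $q=q_c$.

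For the plant (1), setting $x=0$ in (4) gives

$$a*Y=U(\cdot-h)\ \text{ on }(1,\infty),\qquad a=\delta-g,\qquad g=k+q(\cdot-D_2),\tag{6}$$

with $\operatorname{supp}g\subset[0,m]$. Testing (4) against $\phi\in L^2(0,1)$ gives

$$\langle\phi,u(\cdot,t)\rangle=(\mathcal T\phi*Y)(t+1),\qquad t\ge0,\tag{7}$$

where, with $\phi$ extended by zero,

$$\mathcal T\phi(\tau)=\phi(\tau)-\int_0^{\tau}\big[k(x,\tau-x)+q(x,\tau-x-D_2)\big]\phi(x)\,dx .$$

The function $\mathcal T\phi$ is supported in $[0,m]$. On $(0,1)$, $\mathcal T$ is a Volterra operator of the second kind. Hence it is injective and preserves $\iota$.

By (4) and (6), for $t_0\ge0$,

$$Y=0\text{ on }(t_0+h,\infty)\iff X(t)=0\text{ for all }t\ge t_0+t_F.\tag{8}$$

Suppose that the plant is known at time $t_0$. The outlet up to time $t_0+h$ is fixed by earlier inputs and can be predicted from (1). If $t_0\ge1$, it can also be predicted from (6), using only $(h,g)$ and the past of $U$ and $Y$. Define the *terminal controller*

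$$U(t)=-\big(g*(Y\mathbf 1_{(-\infty,t_0+h)})\big)(t+h),\qquad t>t_0.\tag{9}$$

Uniqueness for the Volterra equation (6) gives $Y=0$ after $t_0+h$, so the plant settles at $t_0+t_F$. This is the action of the controller of [1], switched on at $t_0$.

### 3.2. Main results

The lower bounds use two-parameter families with fixed delays,

$$P_\theta=\big(c+\theta_1\chi_1,\ f+\theta_2\chi_2(x)\psi(y),\ D_1,\ D_2\big),\qquad|\theta_1|,|\theta_2|<\theta_0,\tag{10}$$

where $\chi_1,\chi_2,\psi$ are continuous and vanish at $0$ and $1$.

**Theorem 1** (distributed measurement).

(i) There is one law that settles every plant $P$ satisfying Assumption 1 at time $2t_F$. Under this law,

$$\sup_{t\ge0}\|X(t)\|\le C_P\|\omega\|.\tag{11}$$

(ii) For every plant $P$ and every $T<2t_F$, there are $\chi_1,\chi_2,\psi$ such that no law settles the whole family (10) at time $T$, however small $\theta_0>0$ is.

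In particular, $T_{c,f}(P)=T_{c,f,D_1,D_2}(P)=2t_F$.

**Theorem 2** (outlet measurement). Let $\bar D_1,\bar D_2,\rho>0$ and $\bar t_F=1+\bar D_1+\bar D_2$.

(i) There is one outlet law that settles every plant with $D_1\le\bar D_1$ and $D_2\le\bar D_2$ at time $\bar t_F+1+t_F$. Under this law, $\sup_{t\ge0}\|X(t)\|\le C_P(\|\omega\|+\rho)$.

(ii) For outlet laws, Theorem 1(ii) holds for every $T<2t_F+1$.

In particular, the minimal common settling time of this class under outlet laws is $2\bar t_F+1$.

**Theorem 3** (known coefficients, distributed measurement). Let $P$ be a plant, and set $N=\lfloor(1+D_1)/D_2\rfloor+1$.

(i) $T_\emptyset(P)=t_F$. If the input $U\equiv0$ does not settle $P$, then $T_{D_1}(P)=t_F+D_1$.

(ii) Under Assumption 2,

$$T_{D_2}(P)=t_F+ND_2 .$$

(iii) Under Assumption 2,

$$t_F+ND_2\le T_{D_1,D_2}(P)\le t_F+\max\{ND_2,\ 1+D_2\}.$$

The two sides agree when $(N-1)D_2\ge1$, and in particular when $D_1\ge D_2$.

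The laws giving these upper bounds satisfy (11).

The proofs are given in Section 5.

**Remark 2.** We have $ND_2\le t_F$, with equality exactly when $(1+D_1)/D_2$ is an integer. At these ratios, under Assumption 2, an arbitrarily small uncertainty in $D_2$ costs as much time as complete ignorance of the plant.

## 4. Kernel equations and identification

### 4.1. Well-posedness of the kernel equations

**Lemma 1.**

(i) Equations (5) have unique continuous solutions. For given $Y$ and $z$, formula (4) defines the unique solution of (3) with outlet $Y$.

(ii) If $\chi=0$ on $[x_0,1]$, then $q_\chi(x,\zeta)=0$ for $\zeta\le1-x_0$, and hence for $x\ge x_0$. If also $\chi(x_0-s)=\gamma s+o(s)$ as $s\downarrow0$, then $q_\chi(1-x_0+s)=\gamma s+o(s)$.

(iii) Under Assumption 2, $q\in C^2([0,1])$, $q(0)=q(1)=0$, and $q'(0)=-c'(1)\ne0$.

**Proof.** (i) We have

$$|\mathcal We(x,\zeta)|\le\|f\|_\infty\int_0^\zeta\sup_y|e(y,\zeta')|\,d\zeta'.\tag{12}$$

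Hence the successive approximations for (5) converge uniformly, and the solutions are unique.

Integrating along characteristics up to $x=1$ shows that (3) with outlet $Y$ is equivalent to

$$u(x,t)=Y(t+1-x)-\int_x^1\big[\chi(\xi)z(t+\xi-x)+(\mathcal Fu)(\xi,t+\xi-x)\big]d\xi .$$

Substituting (4) and collecting the coefficients of $Y$ and $z$ gives (5). For the difference $w$ of two solutions and any $T>0$, the function $d(x)=\|w(x,\cdot)\|_{L^2(0,T+x)}$ satisfies $d(x)\le\|f\|_\infty\int_x^1d(y)\,dy$. Thus $w=0$.

(ii) By (12), every successive approximation vanishes for $\zeta\le1-x_0$. At $\zeta=1-x_0+s$, Gronwall's inequality gives $q_\chi=O(s)$, uniformly in $x$. Hence $\mathcal Wq_\chi=O(s^2)$.

(iii) A change of variables gives

$$\mathcal We(x,\zeta)=\int_0^\zeta\!\int_{x+\zeta-\zeta'}^{1-\zeta'}f(y-\zeta+\zeta',y)\,e(y,\zeta')\,dy\,d\zeta'.$$

For $f\in C^2$, this operator maps $C^0(\Delta)$ into $C^1(\Delta)$ and $C^1(\Delta)$ into $C^2(\Delta)$. Therefore $q_c\in C^2(\Delta)$. Since $\mathcal We(0,1)=0$, we have $q(1)=c(0)=0$. The values at $0$ follow from (ii) with $x_0=1$. ∎

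### 4.2. The probing signal

For $\alpha>0$, define

$$\pi_\alpha(t)=\cos(\alpha\ln t),\qquad t>0.$$

Its singularity at $t=0$ will locate the delays, and its analyticity will determine the kernels.

**Lemma 2.** Let $\mu$ be a finite real measure on $[0,L]$. If $\mu*\pi_\alpha=0$ on a nonempty open subinterval of $(L,\infty)$, then $\mu=0$.

**Proof.** The function $\mu*\pi_\alpha$ is analytic on $(L,\infty)$, so it vanishes there. Let $\mu_n$ be the $n$th moment of $\mu$. Then

$$\mu*\pi_\alpha(t)=\operatorname{Re}\sum_{n\ge0}(-1)^n\binom{\mathrm i\alpha}{n}\mu_n\,t^{\mathrm i\alpha-n},\qquad t>L .$$

None of the binomial coefficients is zero. If $\mu_n$ were the first nonzero moment, we would have $t^n(\mu*\pi_\alpha)(t)=A\cos(\alpha\ln t+\varphi)+O(1/t)$ with $A\neq0$, a contradiction. All moments therefore vanish, and $\mu=0$. ∎

Let $w$ be a scalar or $L^2(0,1)$-valued signal. We say that $w$ has an *$\alpha$-mark at $t_0$ with weight $\kappa\ne0$* if $w(t)-\kappa\pi_\alpha(t-t_0)$ agrees almost everywhere on some interval $[t_0,t_0+\varepsilon)$ with a function continuous on that interval.

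The pair $(\alpha,\kappa)$ is unique. Indeed, $\kappa\cos\alpha s-\kappa'\cos\alpha's$ has no limit as $s\to-\infty$ unless the two pairs coincide. There is also no mark in $(t_0,t_0+\varepsilon)$, where $w$ is continuous. Hence a signal has at most countably many marks. Adding a continuous function does not change them.

Given $\omega$, we can therefore fix $\alpha$ such that

$$U|_{t<0},\quad Y|_{t<0},\quad\text{and}\quad t\mapsto u_0(1-t)\ \ (0\le t<1)\quad\text{have no $\alpha$-mark.}\tag{13}$$

For piecewise continuous data, every $\alpha$ has this property.

### 4.3. Identification

**Proposition 1.** Assume (13), and let $U=\rho\pi_\alpha$ on $(0,t_F)$ with $\rho>0$. Then the first $\alpha$-mark of the measured signal $r=u_t+u_x$ is at $t_F$, and the plant is known at time $t_F$.

**Proof.** We first recover $D_1$, $D_2$ and $c$. The first $\alpha$-mark of $U$ is at $0$, so that of $u(0,\cdot)$ is at $D_1$.

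Along characteristics, $Y(t)$ equals $u_0(1-t)$ for $t<1$, or $U(t-h)$ for $t>1$, plus the continuous function

$$\int_{\max\{0,t-1\}}^tr(1-t+s,s)\,ds .$$

Hence the first $\alpha$-mark of $Y$ is at $h$, with weight $\rho$. Now $r=c\,Y(\cdot-D_2)+\mathcal Fu$, where $c\not\equiv0$ and $\mathcal Fu$ is continuous in time. Thus the first $\alpha$-mark of $r$ is at $h+D_2=t_F$, with weight $\rho c$. This determines $D_1$, $D_2$ and $c$.

It remains to recover $f$. Let $t_F<t<t_F+D_1$. From $r$ and the outlet history we know $\mathcal Fu(\cdot,s)$ for $0\le s\le t$. It suffices to show that these states span a dense subspace of $L^2(0,1)$.

Let $\phi$ be orthogonal to all of them. By (7), $\mathcal T\phi*Y=0$ on $[1,t+1]$. For $s\in(h+m,t+1)$, we have $[s-m,s]\subset(1,t+1)$. Commuting the convolutions and using (6) gives

$$0=a*(\mathcal T\phi*Y)(s)=\mathcal T\phi*(a*Y)(s)=\rho\,(\mathcal T\phi*\pi_\alpha)(s-h).$$

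The initial data no longer appear. The argument $s-h$ ranges over the nonempty interval $(m,t-D_1)\subset(m,t_F)$. Lemma 2 gives $\mathcal T\phi=0$, so $\phi=0$. ∎

For outlet measurement, set $\bar h=1+\bar D_1$, $\bar m=1+\bar D_2$ and $\bar t=\bar h+\bar m=\bar t_F+1$.

**Proposition 2.** Let $D_1\le\bar D_1$, $D_2\le\bar D_2$, and $U=\rho\pi_1$ on $(0,\bar t)$. Suppose that $h'\in[1,\bar h]$ and $g'\in L^2(0,\bar m)$ satisfy

$$(\delta-g')*Y=U(\cdot-h')\quad\text{on }(\bar h,t)$$

for some $t>\bar t$. Then $(h',g')=(h,g)$.

**Proof.** We may assume $t<\bar t+1$. Put $a'=\delta-g'$ and $\mu=a'*\delta_h-a*\delta_{h'}$. This measure is supported in $[1,\bar t]$. For $s\in(\bar t,t)$, both the assumed identity and (6) hold on $[s-\bar m,s]$. Therefore

$$0=a'*(a*Y)(s)-a*(a'*Y)(s)=\rho\,(\mu*\pi_1)(s).$$

By Lemma 2, $\mu=0$. Its atomic part is $\delta_h-\delta_{h'}$, so $h=h'$, and then $a=a'$. ∎

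## 5. Settling-time analysis

### 5.1. Upper bounds by identification

**Proof of Theorem 1(i).** If $\omega=0$, set $U=0$. Otherwise choose $\alpha$ by (13) and let $\rho=\|\omega\|$. Apply $U=\rho\pi_\alpha$ until $r$ shows its first $\alpha$-mark, and apply (9) from then on.

By Proposition 1, the switch occurs at $t_0=t_F$, and the plant is known at that time. It therefore settles at $2t_F$. The probe is bounded by $\|\omega\|$, and (9) is a bounded linear operation on the predicted outlet. Hence (2) gives (11). ∎

**Proof of Theorem 2(i).** Apply $U=\rho\pi_1$ on $(0,\bar t)$. By Proposition 2, $(h,g)$ is known at time $\bar t$. Apply (9) with $t_0=\bar t$, and use (2) for the estimate. ∎

The upper bounds in Theorem 3(i) follow in the same way. For a known plant, use (9) with $t_0=0$. If only $D_1$ is unknown, apply the probe of Theorem 1 until its mark appears in $u(0,\cdot)$, and use (9) with $t_0=D_1$.

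These laws use exact tests on the measurements. In the outlet case, an arbitrarily small amount of extra time allows least squares to be used instead.

**Proposition 3.** In the setting of Theorem 2, suppose that a bound $\|g\|_{L^2}\le G$ is given. Apply $U=\rho\pi_1$ on $(0,t_0)$, where $t_0>\bar t$, and record $Y+n$ in place of $Y$. Let $(\hat h,\hat g)$ minimize

$$\|(\delta-\hat g)*(Y+n)-U(\cdot-\hat h)\|_{L^2(\bar h,t_0)}$$

over $\hat h\in[1,\bar h]$ and $\|\hat g\|_{L^2(0,\bar m)}\le G$. Apply (9) with this model and record. Then, for fixed plant and data, $\|X(t_0+t_F)\|\to0$ as $\|n\|_{L^2}\to0$.

**Proof.** With the weak topology on $\hat g$, the model set is compact. Convolution with a fixed $L^2$ function is compact on bounded intervals, so the residual is jointly continuous in the model and $n$. In particular, minimizers exist.

As $n\to0$, every limit point of minimizers has zero residual and equals $(h,g)$ by Proposition 2. Thus $\hat h\to h$ and $\hat g\rightharpoonup g$. The prediction error $e$ then satisfies $e-\hat g*e\to0$ in $L^2$ on the prediction interval, and $e=n$ before $t_0$. The Volterra resolvents are uniformly bounded, so $e\to0$. The input therefore converges in $L^2$ to the noise-free one, and (2) completes the proof. ∎

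### 5.2. Upper bounds by shaping the recycle echoes

Let Assumption 2 hold, and put

$$R_0=(\delta-k)^{-1},\qquad H=R_0*q .$$

Each pass through the recycle convolves a signal with $H$ and delays it by $D_2$. The next lemma allows any chosen echo to be cut off.

**Lemma 3.** Let $W\in L^2_+$, $i\ge1$ and $s<s'$. There is $W'\in L^2_+$ such that $W'=W$ before $s$ and $H^i*W'=0$ after $s'$. It depends linearly and continuously on $W$.

**Proof.** By Lemma 1(iii), the distribution $q''$ is a measure on $[0,1]$ with a nonzero atom at $0$. Hence $\nu=H''=R_0*q''$ has an inverse supported in $[0,\infty)$. Also, $H^i*W$ has $2i$ derivatives in $L^2_{\rm loc}$. Take a smooth function $\beta$ equal to $1$ before $s$ and to $0$ after $s'$, and set

$$W'=\nu^{-i}*\frac{d^{2i}}{dt^{2i}}\big[\beta\cdot(H^i*W)\big].$$

Then $H^i*W'=\beta\cdot(H^i*W)$, and $W'=W$ before $s$. ∎

**Proof of the upper bounds in Theorem 3(ii)–(iii).** Let $D$ be the nominal recycle delay and $N$ the nominal integer. In this proof, $D_1,D_2,h,t_F$ denote the true values, and the true delays lie within $\eta$ of the nominal ones.

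Fix $0<\varepsilon<\min\{1,D\}/4$. Take $\eta<\varepsilon/(4N)$ so small that all admissible delays satisfy

$$h<ND_2,\qquad h+D_2<(N+1)D,\qquad D_1+\varepsilon<ND.\tag{14}$$

We may assume $\rho=\|\omega\|>0$. Since $c$ and $f$ are known, the controller observes both $v(t)=U(t-D_1)$ and $z(t)=Y(t-D_2)$ for $t>0$.

*Step 1: a periodic background.* Apply $U=0$ on $(0,\varepsilon)$. Call an admissible value $D_2'$ a *candidate* if $Y(\cdot-D_2')=z$ on $(0,\varepsilon)$. Define candidates for $D_1$ in the same way, using $U$ and $v$.

If there is only one candidate for $D_2$, send a probe at time $\varepsilon$, with $\alpha$ as in (13). Its mark reveals $D_1$ at time $D_1+\varepsilon$. Then (9) with $t_0=ND$ gives the required bound.

Otherwise, the difference $p\le\varepsilon/2$ of two candidates satisfies $z(t+p)=z(t)$ on $(0,\varepsilon-p)$. Let $\bar z$ be the $p$-periodic extension of $z|_{(0,\varepsilon)}$. If $p'$ is any other difference of candidates, then $\bar z(\cdot+p')-\bar z$ is $p$-periodic and vanishes on $(0,p)$. Hence $p'$ is also a period of $\bar z$.

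It follows that $\bar Y=\bar z(\cdot+D_2)$ does not depend on which candidate is the true delay. Neither does

$$\tilde Y=(Y-\bar Y)\mathbf 1_{(-D_2,\infty)},$$

because $Y=\bar Y$ on $(-D_2',\varepsilon-D_2')$ for every candidate $D_2'$. Thus $\tilde Y$ is available in real time.

Put $\sigma=\iota(\tilde Y)$. Since $z-\bar z=\tilde Y(\cdot-D_2)$ for $t>0$, the delay $D_2$ is known at time $\sigma+D_2$.

*Step 2: the echo expansion.* Let $Y^0$ be the outlet of (3) with initial state $u_0$, zero inlet and zero source. By superposition and (4),

$$Y=Y^0+R_0*v(\cdot-1)+H*z\qquad\text{for }t>0,$$

where $v$ and $z$ are extended by zero. Define $Z=\tilde Y$ for $t<0$, and

$$Z=Y^0+R_0*v(\cdot-1)+H*(\bar z\mathbf 1_{t>0})-\bar Y\qquad\text{for }t>0.$$

Then $\tilde Y=Z+H*\tilde Y(\cdot-D_2)$ on $\mathbb R$. With $W=Z(\cdot+h)$, we obtain

$$\tilde Y(t+h)=\sum_{i\ge0}(H^i*W)(t-iD_2),\qquad\iota(W)=\sigma-h.\tag{15}$$

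At time $\varepsilon$, the controller knows $Z$ on $(-\infty,1+\varepsilon)$. Since $\iota(Z)=\sigma$, it can distinguish the following two cases.

**Case (i):** $D_1$ is uncertain and $\sigma<1+\varepsilon$. Identify $D_1$ by a probe, as in Step 1. Both delays are known by time $t_0=\max\{ND,1+D\}+2\varepsilon$, and (9) gives the bound in Theorem 3(iii).

**Case (ii):** $D_1$ is given, or $\sigma\ge1+\varepsilon$. We claim that

$$W=W^0+R_0*(U\mathbf 1_{t>\varepsilon}),\qquad\text{with }W^0\text{ known at time }\varepsilon.\tag{16}$$

This is immediate if $D_1$ is given. Otherwise put

$$\bar v=(\bar Y-k*\bar Y-q*\bar z)(\cdot+1),$$

which is a known $p$-periodic function. The function $(\delta-k)*Z=a*\tilde Y$ vanishes before $1+\varepsilon$. By (6), it equals $(v-\bar v)(\cdot-1)$ after time $1$. Hence $v=\bar v$ on $(0,\varepsilon)$, and

$$W=R_0*\tilde U,\qquad\tilde U=\big(U-\bar v(\cdot+D_1)\big)\mathbf 1_{(-D_1,\infty)}.$$

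As in Step 1, every difference of candidates for $D_1$ is a period of $\bar v$, and $\tilde U$ does not depend on the candidate. This proves (16). Moreover, $v-\bar v=\tilde U(\cdot-D_1)$ for $t>0$, so $D_1$ is known at time $\iota(W)+D_1$.

*Step 3: shaping in Case (ii).* By (16), the controller can assign $W$ freely after time $\varepsilon$. First set $W=\rho$ on $(\varepsilon,2\varepsilon)$. Then $\sigma\le h+\varepsilon$, and $D_1$ is known by time $D_1+\varepsilon$.

Put $s_i=2\varepsilon+(N-i)D$. For $i=N,N-1,\dots,1$, use Lemma 3 to modify $W$ after $s_i$ so that $H^i*W=0$ after $s_i+\varepsilon$. Finally, set $W(t)=-\bar Y(t+h)$ for $t>s_0$. This is causal, because $h$ is known before $s_0$ by (14).

Each subsequent modification leaves $W$ unchanged before $s_i+D$. The resulting function therefore satisfies

$$H^i*W=0\quad\text{on }(s_i+\varepsilon,\ s_i+D),\qquad1\le i\le N.\tag{17}$$

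Follow this input until

$$t_0=\max\{\sigma+D_2,\ s_0+2\varepsilon\},$$

and then switch to (9). We show that $Y(t+h)=0$ for $s_0+2\varepsilon<t<t_0$. For such $t$, (14) gives $t<\sigma+D_2<s_0+D-\varepsilon$. The terms of (15) are as follows.

- The term $i=0$ equals $-\bar Y(t+h)$.
- For $1\le i\le N$, the argument $t-iD_2$ lies in the interval (17), so the term vanishes.
- For $i>N$, we have $t-iD_2<\sigma-ND_2<\iota(W)$, so the term vanishes.

Together with (9), this gives $Y=0$ after $h+ND+4\varepsilon$. By (8), the plant settles at $t_F+ND+4\varepsilon$. Letting $\varepsilon\to0$ proves both upper bounds.

For fixed $\varepsilon$, each branch of the law consists of bounded linear operations on the data and $\rho$. The periodic extension is bounded uniformly in $p$, because some multiple of $p$ lies in $[\varepsilon/2,\varepsilon]$. Hence (2) gives (11). ∎

### 5.3. Lower bounds

**Lemma 4.** Suppose that two plants with the same data produce the same measurement on $[0,t]$ for every input. Then, under any law based on that measurement, their closed-loop inputs agree on $(0,t)$.

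**Proof.** Let $d>0$ be the smaller input delay. If the inputs agree before $s$, the measurements agree before $\min\{s+d,t\}$, and hence so do the inputs. Start from $s=0$ and iterate. ∎

For $0<\eta<D_1$, let $\omega_\eta$ consist of $u_0=0$, zero outlet history, and input history $\mathbf 1_{(-\eta,0)}$. Put $V=U(\cdot-h)$. The solution extends by zero to negative times, so (6) holds on all of $\mathbb R$. Whatever input is applied,

$$\iota(Y)=\iota(V)=h-\eta.\tag{18}$$

**Proof of Theorems 1(ii) and 2(ii).** Take $\eta<\min\{1/4,D_1\}$. Let $\psi$ and $\chi_2$ be tent functions with supports $[1-\eta,1]$ and $[1-3\eta,1-2\eta]$. For Theorem 1, let $\chi_1=\chi_2$. For Theorem 2, let $\chi_1$ be a tent function with support $[0,\eta]$. Use the data $\omega_\eta$.

The plant $P_\theta$ is $P$ with the additional sources

$$\theta_1\chi_1(x)Y(t-D_2)\qquad\text{and}\qquad\theta_2\chi_2(x)\langle\psi,u(\cdot,t)\rangle .$$

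By Lemma 1(ii), these sources do not appear in (4) for $x\in\operatorname{supp}\psi$. Thus (7) holds for $\phi=\psi$ with the operator $\mathcal T$ of $P$. Setting $x=0$ in (4) now gives

$$(a-\theta_1\kappa_1-\theta_2\kappa_2)*Y=V,\qquad\kappa_1=q_{\chi_1}(\cdot-D_2),\quad\kappa_2=q_{\chi_2}*(\mathcal T\psi)(\cdot+1).\tag{19}$$

By Lemma 1(ii) and Titchmarsh's theorem,

$$\iota(\kappa_2)=\eta,\qquad \ell:=\iota(\kappa_1)=\begin{cases}D_2+2\eta&\text{in Theorem 1},\\ D_2+1-\eta&\text{in Theorem 2}.\end{cases}$$

For a fixed input, the measurement is independent of $\theta$ before $h-2\eta$, and independent of $\theta_1$ before $h+\ell-3\eta$. For distributed measurement, this holds because (7) and (18) make the first source vanish before $t_F-\eta$ and the second before $h-2\eta$. For outlet measurement, it follows from (18) and (19).

By Lemma 4, the closed-loop function $V$ has two properties:

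- It is independent of $\theta$ before $2h-2\eta$.
- For each $\theta_2$, it is independent of $\theta_1$ before $t_*=2h+\ell-3\eta$.

The number $t_*+D_2$ equals $2t_F-\eta$ in Theorem 1 and $2t_F+1-4\eta$ in Theorem 2. Choose $\eta$ so small that $J=(T-D_2,t_*)$ has length greater than $\eta$. If $P_\theta$ settles at time $T$, then $Y=0$ on $J$.

Expand the inverse in (19). Only finitely many terms contribute on $J$, because $\iota(\kappa_1)$ and $\iota(\kappa_2)$ are positive. For fixed $\theta_2$, the function $Y|_J$ is therefore a polynomial in $\theta_1$ with values in $L^2(J)$. Its linear coefficient is

$$\kappa_1*(a-\theta_2\kappa_2)^{-2}*V=\sum_{n\ge0}(n+1)\,\theta_2^n\;\kappa_1*\kappa_2^n*a^{-n-2}*V.\tag{20}$$

On $J$, this expression involves $V$ only before $t_*-\ell<2h-2\eta$, where $V$ does not depend on $\theta_2$. Hence (20) is a polynomial in $\theta_2$.

By Titchmarsh's theorem, the support of its $n$th coefficient starts at $\ell+h-\eta+n\eta$. These points have spacing $\eta$, and the first lies to the left of $t_*$. One of them lies in $J$, so the polynomial (20) is nonzero.

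Consequently, for all but finitely many $\theta_2$, only finitely many $\theta_1$ give $Y|_J=0$. The law cannot settle the whole family. ∎

**Proof of the lower bounds in Theorem 3.**

*Known plant.* By (18), $T_\emptyset(P)\ge t_F-\eta$ for every small $\eta$.

*Uncertain $D_1$.* If $g=0$, then $U\equiv0$ settles $P$ by (6) and (8). So we have $g\ne0$.

The function $1-\int g(\tau)e^{-\lambda\tau}d\tau$ has a zero $\lambda\ne0$. Otherwise Hadamard's factorization would make it $C\lambda^ne^{\gamma\lambda}$. Its limit $1$ as $\lambda\to+\infty$ would then force $g=0$.

Put $Y^*(t)=\operatorname{Re}e^{\lambda t}$. Formula (4) gives a solution of (1) with outlet $Y^*$ and zero inlet. As data, use its initial state, its outlet history on $(-D_2,0)$, and zero input history.

Let the true input delay $d$ satisfy $|d-D_1|<\eta$. By Lemma 4, the input is independent of $d$ before $D_1-\eta$. Thus

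$$Y(t)=Y^*(t)+B(t-1-d)\qquad\text{for }t<1+2D_1-2\eta,$$

where $B=a^{-1}*U$ is independent of $d$ on the range used.

If all these plants settled at some $T<t_F+D_1$, then for small $\eta$ this sum would vanish on an open set of pairs $(t,d)$. Applying $\partial_t+\partial_d$ would show that $Y^*$ is constant on an interval. This is impossible for $\lambda\ne0$.

*Uncertain $D_2$.* Suppose that a law settles all plants with recycle delay near $D_2$ at a time $T<t_F+ND_2$. Choose $d_0<D_2$ in this neighborhood, close enough to $D_2$ that $T<h+(N+1)d_0$. Note that $(N-1)d_0<h$.

Use the data $\omega_\eta$, and let the true recycle delay $d$ satisfy $|d-d_0|<\eta$. By (18), the recycle term vanishes before $h+d_0-2\eta$. By Lemma 4, $V$ is independent of $d$ before $t_*=2h+d_0-2\eta$. Hence, for some $n\ge N$,

$$Y(t)=\sum_{i=0}^nZ_i(t-id)\qquad(t<t_*),\qquad Z_i=H^i*R_0*V,\tag{21}$$

with the $Z_i$ independent of $d$ on the range used. Lemma 1(iii) and Titchmarsh's theorem give $\iota(Z_N)=h-\eta$.

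For small $\eta$, the point $t_1=h-\eta+Nd_0$ satisfies $T-d_0+\eta<t_1<t_*$. The sum (21) therefore vanishes near $(t,d)=(t_1,d_0)$. Apply, in the sense of distributions, the standard operator for separating ridge functions,

$$\prod_{0\le i\le n,\ i\ne N}(\partial_d+i\,\partial_t).$$

It annihilates every term except the $N$th, and gives $Z_N^{(n)}=0$ near $h-\eta$. Thus $Z_N$ is a polynomial near that point. It vanishes to the left of the point, so it vanishes on a full neighborhood. This contradicts $\iota(Z_N)=h-\eta$.

Hence $T_{D_1,D_2}(P)\ge T_{D_2}(P)\ge t_F+ND_2$. Finally, if $D_1\ge D_2$, then $ND_2>1+D_1\ge1+D_2$, so the two bounds in (iii) agree. This completes the proof of Theorem 3. ∎

## 6. Numerical example

The coefficients $c(x)=\sin\pi x$ and $f(x,y)=e^{x+y^2}$ used in [1] satisfy Assumption 2. For $D_2\ge1$, the two terms of $g$ do not overlap, so $g\ne0$ and the zero input does not settle the plant. The table evaluates the formulas of Theorems 1–3; it does not come from simulation.

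| Uncertain parameters | $(D_1,D_2)=(1,2)$ | $(2,1)$ | $(2,1.1)$ |
|---|---|---|---|
| None | 4 | 4 | 4.1 |
| $D_1$ | 5 | 6 | 6.1 |
| $D_2$ | 8 | 8 | 7.4 |
| $D_1$ and $D_2$ | 8 | 8 | 7.4 |
| All | 8 | 8 | 8.2 |
| All, with outlet measurement | 9 | 9 | 9.2 |

The first two delay pairs are those of [1]. In both, $(1+D_1)/D_2$ is an integer, so an arbitrarily small uncertainty in the recycle delay doubles the minimal settling time. The last column shows that, under this uncertainty, a longer recycle delay can permit faster settling.

## 7. Conclusion

For a first-order hyperbolic PIDE with input delay and nonzero delayed recycle, complete ignorance of the plant exactly doubles the minimal settling time under exact distributed measurement. Outlet measurement, with bounds on the delays, costs one more transport time. Under Assumption 2, a small uncertainty in the recycle delay alone costs a whole number of recycle delays, determined by the ratio $(1+D_1)/D_2$.

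Three questions remain open. When both delays are uncertain and $(N-1)D_2<1$, our bounds differ by at most one. The outlet law uses bounds on the delays and a probe of fixed, although arbitrarily small, amplitude, and the minimal time without these is unknown. Finally, robustness to noise is established only in the limited form of Proposition 3, and the trade-off between settling time and noise gain is still to be found.
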